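\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Narrowest Voltage Range That Asynchronous Local Control Can Guarantee on Lightly Loaded Radial AC Feeders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the linearized power flow model, local Volt/Var control converges however unevenly the devices update. We determine how much of this robustness survives on the exact AC model of a balanced radial feeder with constant power loads. Let $\lambda$ measure the loading, so that voltage deviations are $O(\lambda)$ and the linearization error is $O(\lambda^2)$. We require that, under every update schedule, each device that keeps updating drives its squared voltage to within $M$ of nominal. For small $\lambda$, line ratios $r/x\le2$ and unlimited reactive power, the smallest $M$ that can be guaranteed on all feeders is $\Theta(\lambda^2)$. The lower bound holds for all deterministic controllers, with any amount of memory, and uses neither delay nor noise. On the feeder that proves it, synchronous integral control reaches the nominal profile exactly. Yet for every stepsize allowed by the linear theory, some schedule with bounded update gaps sustains errors of order $\lambda$ forever. For the upper bound we show that deadband integral control converges on the AC model once $M$ exceeds a bound on the linearization error. A variant with hysteresis and one pending command per device tolerates unbounded delays. It uses no more total reactive power than any dispatch that holds a slightly narrower range under the same loading bound.
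\end{abstract}

\section{Introduction}

The inverters that regulate voltage in a distribution network belong to different owners and run on different clocks. Each one measures its own voltage and adjusts its own reactive power, and any of them may pause or drop out. A convergence guarantee for such a system should not depend on the order in which the devices act.

Qu, Li and Dahleh \cite{QLD} gave a guarantee of this kind. In their Algorithm 1, each bus integrates the amount by which its voltage lies outside the acceptable range. They proved convergence with a stepsize that does not depend on the update rates, for a range of any width, including a single point. The proof uses the linearized branch flow model, in which the voltage deviations are the gradient of a convex function. Their AC simulations agreed with the theory, and they left open how good the linear approximation is for this purpose.

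One might expect it to be harmless at light loading. The AC voltages are then close to the linear ones, and so are their sensitivities. In this paper we show that this expectation is false, and that the width of the range decides the matter. Let $\lambda$ be the loading defined in Section~\ref{sec:model}. Let $M^*(\lambda)$ be the smallest half-width that local controllers can guarantee to every device that keeps updating, under every schedule and on every radial feeder with $r/x\le2$. Without capacity limits, we prove that
\begin{equation}\label{eq:main}
c\lambda^2\le M^*(\lambda)\le120\lambda^2
\end{equation}
for all small $\lambda$, where $c>0$ is an absolute constant. On the linearized model the corresponding quantity is zero. So the order of the linearization error is also the limit of accuracy for asynchronous local control, even with integral action and perfect sensors.

The lower bound is our main result. We build a feeder with a single load, on which the nominal profile is attainable. Suppose that each device, when it alone is updating, eventually corrects its own voltage to within $2c\lambda^2$. Then these corrections can be ordered so that errors of size $c\lambda$ recur forever. Nothing else is assumed about the deterministic control laws, so no choice of gain, memory or model knowledge helps. This is a worst-case statement. The schedule is adversarial, the feeder has order $1/\lambda$ buses, and $c$ is small.

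For the upper bound we carry Algorithm 1 over to the AC model, with bounded delays and arbitrary update times. We then add hysteresis and allow each device one pending command. The resulting Algorithm 2 needs no bound on the delays. It minimizes the total reactive power $\sum_i|q_i|$ up to a narrowing of the range, which can be taken of order $\lambda^2$.

\subsection{Related Work}

Asynchronous voltage control is analyzed on linearized models in \cite{QLD,LSZ} and, with communication, in \cite{MQL}. Zhang, Dom\'inguez-Garc\'ia and Tse \cite{ZDT} study synchronous integral control through the AC Jacobian and find instability on long, heavily loaded feeders. Our example is lightly loaded and converges under synchronous updates. The closest impossibility result is due to Bolognani, Carli, Cavraro and Zampieri \cite{BCCZ}. They show that, under capacity limits, a class of local controllers can rest at infeasible voltages, and communication removes that obstruction \cite{BCCZ,QL}. The obstruction here is dynamic and needs no capacity limit. Local controllers are known to minimize objectives containing a quadratic form in the reactance matrix \cite{QLD,ZL,ZFLCL}. We are not aware of an earlier optimality result for their total reactive power, although on a single line it corresponds to a classical property of the taut string \cite{MG}.

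Our requirement is a form of wait-freedom \cite{Herlihy}. Jaggard et al.\ \cite{JLSW} derive asynchronous nonconvergence from the presence of several equilibria, which plays no role here. Closer in spirit are results on small perturbations of potential games, both negative \cite{BBM} and positive \cite{COP}.

Several tools are borrowed. Making a large move almost lossless by splitting it into many small ones is the idea behind stepwise capacitor charging \cite{SK} and behind divergent products of projections \cite{KM}. Lemma~\ref{lem:pf} is a fixed point estimate in the manner of \cite{BZ}. Section~\ref{sec:alg1} adapts the Lyapunov argument of \cite{QLD}. Section~\ref{sec:alg2} uses the virtual iterates of asynchronous optimization \cite{MBEW}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:imp} gives the impossibility result. Sections~\ref{sec:alg1} and~\ref{sec:alg2} treat the two algorithms. Section~\ref{sec:case} examines integral control on the example feeder, and Section~\ref{sec:concl} concludes.

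\section{Preliminaries: AC Power Flow and Problem Formulation}\label{sec:model}

\subsection{Branch flow model}

A feeder is a tree on the buses $0,1,\dots,n$, rooted at the substation $0$. Line $k$ joins bus $k$ to its parent $k^-$. Its impedance is $z_k=r_k+\mathbf{i}x_k$, with $r_k\ge0$ and $x_k>0$. We write $\mathcal P_i$ for the set of lines between $0$ and $i$, and $j\succ k$ if $j$ lies strictly below $k$.

Bus $k$ injects $s_k=p_k+\mathbf{i}(q_k^e+q_k)$, where $p$ and $q^e$ are fixed and $q$ is the control. Let $v_k$ and $\ell_k$ be the squared magnitudes of voltage and current, with $v_0=1$. Let $S_k$ be the power that bus $k$ sends into line $k$. The AC power flow equations are \cite{BW}
\begin{equation}\label{eq:ac}
\begin{gathered}
S_k=s_k+\sum_{j:\,j^-=k}(S_j-z_j\ell_j),\qquad \ell_k=|S_k|^2/v_k,\\
v_k=v_{k^-}+2\,\mathrm{Re}(\bar z_kS_k)-|z_k|^2\ell_k .
\end{gathered}
\end{equation}

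\subsection{The linear approximation and its error}

Dropping $\ell$ gives the flows $\hat S$ and the voltages $\mathbf 1+u$, where
\[
\hat S_k=s_k+\sum_{j\succ k}s_j,\qquad W_k=\frac{\mathrm{Re}(\bar z_k\hat S_k)}{x_k},\qquad u_i=\sum_{k\in\mathcal P_i}2x_kW_k .
\]
Thus $u(q)=u(0)+Xq$ with $X_{ij}=2\sum_{k\in\mathcal P_i\cap\mathcal P_j}x_k$. The matrix $X$ is entrywise nonnegative and positive definite. Its inverse is the Laplacian of the tree grounded at the substation:
\begin{equation}\label{eq:lap}
y^TX^{-1}y=\sum_k\frac{(y_k-y_{k^-})^2}{2x_k},\qquad y_0=0 .
\end{equation}
As in \cite{QLD}, let $\psi(q)=\frac12u^TX^{-1}u=\sum_kx_kW_k^2$, so that $\nabla\psi=u$.

The linear equations in \eqref{eq:ac} are equivalent to
\begin{equation}\label{eq:exact}
S_k=\hat S_k-\sum_{j\succ k}z_j\ell_j,\qquad v=\mathbf 1+u-\mathcal E\ell,
\end{equation}
where
\begin{equation}\label{eq:E}
(\mathcal E\ell)_i=\sum_{k\in\mathcal P_i}\Big(|z_k|^2\ell_k+2\sum_{j\succ k}(r_kr_j+x_kx_j)\ell_j\Big).
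\end{equation}
Put $Z=\max_i\sum_{k\in\mathcal P_i}|z_k|$ and define
\[
\|S\|_z^2=Z\sum_k|z_k||S_k|^2,\qquad [\ell]=Z\sum_k|z_k||\ell_k|,\qquad \Lambda(q)=\|\hat S(q)\|_z .
\]
We call $\Lambda(q)$ the \emph{loading}. It satisfies $\Lambda\le Z\sum_k|s_k|$, so it is small when the total apparent power is small compared with $1/Z$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:pf}
If $\Lambda(q)\le1/10$, then \eqref{eq:ac} has exactly one solution with $\ell\ge0$ and $[\ell]\le1/50$. With $e=\mathcal E\ell$, it satisfies
\[
|u_i|\le2\Lambda,\qquad[\ell]\le2\Lambda^2,\qquad0\le e_i\le4\Lambda^2 .
\]
If $\Lambda(q),\Lambda(q')\le\lambda\le1/10$, then $[\ell(q)-\ell(q')]\le7\lambda\|\hat S(q)-\hat S(q')\|_z$.
\end{lemma}

The feeder operates at this high-voltage solution, $v(q)=\mathbf 1+u(q)-e(q)$. For $\Lambda(q)>1/10$ the value $v(q)$ may be defined in any way.

\subsection{Problem formulation}

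Let $q(t)=0$ for $t\le0$, and let $v(t+1)=v(q(t))$. A \emph{schedule} gives each bus a set $T_i\subseteq\{1,2,\dots\}$ of update times, which may be finite. For $t\notin T_i$ we have $q_i(t)=q_i(t-1)$. For $t\in T_i$, a \emph{local controller} chooses $q_i(t)$ as a deterministic function of $t$ and of all readings, actions and update times at bus $i$ so far. This function may depend on the feeder and on the load. There are no delays or capacity limits unless we say so.

The acceptable range is $[1-M,1+M]$. We call the controllers \emph{$M$-robust} if, under every schedule, $\Lambda(q(t))\le1/10$ for all large $t$ and
\[
\limsup_{t\to\infty}|v_i(t)-1|\le M\qquad\text{whenever $T_i$ is infinite.}
\]
A device must therefore do its job even if the others stop. This is natural without communication, because a bus cannot tell the moves of other devices from changes of reactive load. A controller that fails after the others stop would also fail as the only device on the feeder, after finitely many load steps.

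Finally, $M^*(\lambda)$ is the infimum of those $M$ for which every feeder and load with $r_k\le2x_k$ for all $k$ and $\Lambda(0)\le\lambda$ admit $M$-robust local controllers.

\section{Voltage control within a narrow range: Impossibility result}\label{sec:imp}

\begin{theorem}\label{thm:imp}
There are absolute constants $c,\lambda_0\in(0,1)$ with the following property. For each $\lambda\in(0,\lambda_0]$ there is a feeder with $O(1/\lambda)$ buses, ratios $r_k/x_k\in\{1,2\}$, a single load and $\Lambda(0)=\lambda$, on which any local controllers admit a schedule such that either
\begin{enumerate}
\item[(a)] every bus updates infinitely often, and $\min_iv_i(t)\le1-c\lambda$ infinitely often; or
\item[(b)] from some time on, one bus $i$ updates at every step and the others are idle, but $q(t)$ never again satisfies both $\Lambda(q(t))\le1/10$ and $|v_i(q(t))-1|\le2c\lambda^2$.
\end{enumerate}
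In particular, no local controllers on this feeder are $M$-robust for $M\le c\lambda^2$.
\end{theorem}

In case (b), a device cannot regulate its own bus when left alone. In case (a), the recurring error has the same order as the error with no control at all.

The idea is as follows. In the linear model, a bus that corrects an error lowers $\psi$ by a multiple of the square of that error. Take a chain of $N$ closely spaced buses with evenly graded voltages, and let them act one after another. Together they make a large move out of $N$ small corrections, and $\psi$ falls by only about $1/N$ of what a single correction would cost. Two such chains can take the feeder around a closed loop almost for free. The AC voltages are not a gradient, so the loop can increase $\psi$. The work lies in returning this gain to both chains so that the process can repeat.

\subsection{The feeder}

Let $\eta>0$ be a small absolute constant, and let $0<\theta\le\eta^4$. Put
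\[
N=\lceil1/(\eta\theta)\rceil,\qquad h=\eta/N,\qquad\text{so that}\quad\eta^2\theta/2\le h\le\eta^2\theta .
\]
In all estimates for this feeder, $O(\cdot)$ hides constants that do not depend on $\eta$, $\theta$ or the controllers. We fix $\eta$ last.

There are three main lines, numbered $1,2,3$, and two chains:
\[
\begin{array}{c|ccccc}
\text{line}&(0,a_0)&(a_0,g)&(g,b_0)&(a_{k-1},a_k)&(b_{k-1},b_k)\\ \hline
x&1/2&1/2&1/2&h/2&h/2\\
r&1/2&1&1/2&h/2&h/2
\end{array}
\]
Here $k=1,\dots,N$. Chain $A$ consists of $a_0,\dots,a_N$, and chain $B$ of $b_0,\dots,b_N$. The only load is $p_{b_0}=-\theta$. We have $2\le Z\le3$, and $\Lambda(0)/\theta$ is a number in $[2,3]$ that depends only on $\eta$. We take $\lambda_0=\eta^4$ and choose $\theta$ so that $\Lambda(0)=\lambda$.

We describe $q$ by the \emph{state} $f=W/\theta$. Its entries are $f_1,f_2,f_3$ on the main lines, $\alpha_k$ on $(a_{k-1},a_k)$, and $\beta_k$ on $(b_{k-1},b_k)$. The means of the $\alpha_k$ and of the $\beta_k$ are $\bar\alpha$ and $\bar\beta$. Raising $q_i$ by $\theta\xi$ adds $\xi$ to the entries of $f$ on $\mathcal P_i$. Initially $(f_1,f_2,f_3)=(-1,-2,-1)$ and $\alpha=\beta=0$.

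Let $w=(v-\mathbf 1)/\theta$ and $U=u/\theta$. With $A_k=h\sum_{j\le k}\alpha_j$ and $B_k=h\sum_{j\le k}\beta_j$,
\begin{equation}\label{eq:U}
U_{a_k}=f_1+A_k,\qquad U_g=f_1+f_2,\qquad U_{b_k}=f_1+f_2+f_3+B_k .
\end{equation}
By Lemma~\ref{lem:pf}, $w=U+O(\theta)$ whenever $f=O(1)$.

\subsection{Proof of the impossibility}

In a \emph{solo run} of bus $i$, that bus updates at every step while the others are idle. The run ends after the first update that gives $\Lambda\le1/10$ and $|v_i-1|\le\eta^3\theta^2$. Our schedule is a sequence of solo runs. The following two lemmas assume that these runs end, and are proved in the Appendix.

\begin{lemma}\label{lem:solo}
A solo run that starts with $f=O(1)$ ends with $f=O(1)$.
\end{lemma}

\begin{lemma}\label{lem:moves}
Suppose that $\|f\|_\infty\le10$ and that all $\alpha_k,\beta_k$ lie in $[1/2,2]$. Each operation below can be carried out by a number of solo runs bounded in terms of $\eta$ and $\theta$. Each run ends with $f=O(1)$, and the last one with $\|f\|_\infty\le10$. The means refer to the starting state.
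\begin{enumerate}
\item[(i)] \emph{Pump.} Every $\alpha_k$ changes by $\eta\theta\bar\beta+O(\eta^2\theta)$, and every $\beta_k$ by $O(\eta^2\theta)$. All buses update, and at some time $w_{a_0}=-\eta\bar\alpha+O(\eta^2)$.
\item[(ii)] \emph{Transfer.} Every $\alpha_k$ changes by $-\eta\bar\beta/2+O(\eta^2)$, and every $\beta_k$ by $\eta\bar\alpha/2+O(\eta^2)$.
\item[(iii)] \emph{Trim.} If all $\alpha_k,\beta_k$ are at least $1.05$, they all become $1+O(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
Take $c=\eta^3/18$. Since $\theta\ge\lambda/3$, we have $2c\lambda^2\le\eta^3\theta^2$. If one of the solo runs below never ends, then (b) holds. Assume that they all end.

Begin with a solo run of $a_N$. By Lemma~\ref{lem:solo} and \eqref{eq:U}, it raises $q_{a_N}$ by $\theta\xi$, where $-1+(1+\eta)\xi=O(\theta)$. Hence $\alpha_k=1+O(\eta)$ for all $k$, and $f_1=O(\eta)$. Next make a solo run of $b_N$. Its increment satisfies $-3+(3+\eta)\xi=O(\eta)$. We now have $\|f\|_\infty\le10$ and
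\begin{equation}\label{eq:ready}
\alpha_k=1+O(\eta),\qquad\beta_k=1+O(\eta),\qquad k=1,\dots,N .
\end{equation}
From such a state we repeat a cycle of three stages.

\emph{Stage 1.} Pump $\lceil1/(2\eta\theta)\rceil$ times. The $\beta_k$ move by $O(\eta)$ in total, so each pump raises every $\alpha_k$ by $\eta\theta(1+O(\eta))$. All these entries stay in $[1/2,2]$. At the end, $\alpha_k=3/2+O(\eta)$ and $\beta_k=1+O(\eta)$.

\emph{Stage 2.} Transfer $\lceil1/(4\eta)\rceil$ times. While the entries lie in $[1/2,2]$, each transfer lowers $\alpha_k$ and raises $\beta_k$ by amounts in $[\eta/4,\eta]$, up to $O(\eta^2)$. So they remain in $[1/2,2]$. At the end, up to $O(\eta)$, we have $\alpha_k\in[5/4,3/2]$ and $\beta_k\in[17/16,5/4]$.

\emph{Stage 3.} All $\alpha_k,\beta_k$ now exceed $1.05$, so we can trim. This restores \eqref{eq:ready} with the constant of Lemma~\ref{lem:moves}(iii). Errors therefore do not accumulate from one cycle to the next.

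During the first pump of each cycle all buses update, and at some time $v_{a_0}\le1-\eta\theta/2\le1-c\lambda$. This is (a).
\end{proof}

\section{A decentralized algorithm to reach a wider range}\label{sec:alg1}

We now show that a sufficiently large multiple of $\lambda^2$ is enough. In this section and the next we allow capacity limits $\underline q\le q\le\bar q$, possibly infinite, with $\underline q\le0\le\bar q$.

\subsection{Algorithm 1}

This is Algorithm 1 of \cite{QLD}, followed by projection onto the limits. For $t\in T_i$,
\begin{equation}\label{eq:alg1}
q_i(t)=\Big[q_i(t-1)-\epsilon\,d\big(v_i(t-\tau_i(t))\big)\Big]_{\underline q_i}^{\bar q_i},
\end{equation}
where $d(v)=[v-1-M]^+-[1-M-v]^+$ and the delays satisfy $0\le\tau_i(t)\le T_d$. Let
\[
\Omega=\{q:\ \underline q\le q\le\bar q,\ \psi(q)\le\psi(0)\}.
\]

\begin{theorem}\label{thm:alg1}
Suppose that $\Lambda\le\bar\Lambda\le1/10$ on $\Omega$, and that
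\[
M>4\bar\Lambda^2,\qquad0<\epsilon\le\frac{2}{(1+2T_d)\,\sigma_{\max}(X)} .
\]
Then on the AC model, under every schedule, $q(t)$ stays in $\Omega$ and
\[
\sum_{t\ge1}\|q(t)-q(t-1)\|_1\le\frac{\psi(0)}{M-4\bar\Lambda^2}.
\]
Hence $q(t)$ and $v(t)$ converge. In the limit, each bus with infinite $T_i$ is in the range, or above it with $q_i=\underline q_i$, or below it with $q_i=\bar q_i$.
\end{theorem}

The condition on $M$ does not involve the number of buses. The loading hypothesis can be checked from device ratings through $\Lambda\le Z\sum_k|s_k|$, or from the uncontrolled feeder as follows.

\begin{lemma}\label{lem:omega}
If $|z_k|\le\kappa x_k$ for all $k$, then $\Lambda\le(1+2\kappa)\Lambda(0)$ on $\Omega$.
\end{lemma}
\begin{proof}
We have $x_kW_k^2\le\kappa|z_k||\hat S_k|^2$, so $Z\psi(0)\le\kappa\Lambda(0)^2$. For $q\in\Omega$ it follows that $\|W(q)\|_z^2\le\kappa Z\psi(q)\le\kappa^2\Lambda(0)^2$. Now use $\hat S(q)=\hat S(0)+\mathbf i\,(W(q)-W(0))$.
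\end{proof}

\begin{corollary}
The bounds \eqref{eq:main} hold for $0<\lambda\le\min\{\lambda_0,1/55\}$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:imp} gives the lower bound. For the upper bound, use Lemma~\ref{lem:omega} with $\kappa=\sqrt5$, and Theorem~\ref{thm:alg1} with infinite limits and $\bar\Lambda=(1+2\sqrt5)\lambda$. Then $\bar\Lambda\le1/10$ and $4\bar\Lambda^2<120\lambda^2$.
\end{proof}

\subsection{Proof of the convergence}

The descent inequality of \cite{QLD} contains a term proportional to the width of the range. We use that term to absorb the AC error.

\begin{proof}[Proof of Theorem~\ref{thm:alg1}]
Write $y(t)=q(t)-q(t-1)$, $m=M-4\bar\Lambda^2$ and $\sigma=\sigma_{\max}(X)$. Assume inductively that $q(t)\in\Omega$ for $t<T$.

Let $t\le T$ and $y_i(t)\ne0$. The update uses $d_i=d(v_i(q(t')))$, where $t'=t-1-\tau_i(t)$. The sign of $y_i(t)$ is opposite to that of $d_i$, and $|y_i(t)|\le\epsilon|d_i|$. By Lemma~\ref{lem:pf}, $u_i(q(t'))$ has the sign of $d_i$ and magnitude at least $|d_i|+m$. Therefore
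\[
y_i(t)\,u_i(q(t'))\le-y_i(t)^2/\epsilon-m|y_i(t)| .
\]
Since $X$ is entrywise nonnegative,
\[
|u_i(q(t-1))-u_i(q(t'))|\le\sum_{j=1}^{T_d}\big(X|y(t-j)|\big)_i .
\]
Expanding the quadratic $\psi$ now gives
\begin{align*}
\psi(q(t))-\psi(q(t-1))\le{}&-m\|y(t)\|_1-\Big(\frac1\epsilon-\frac\sigma2\Big)\|y(t)\|^2\\
&+\frac\sigma2\sum_{j=1}^{T_d}\big(\|y(t)\|^2+\|y(t-j)\|^2\big).
\end{align*}
Sum over $t\le T$ and use $1/\epsilon\ge\sigma/2+\sigma T_d$. This yields
\[
\psi(q(T))+m\sum_{t\le T}\|y(t)\|_1\le\psi(0),
\]
which closes the induction and proves the bound.

The map $v(q)$ is continuous on $\Omega$ by Lemma~\ref{lem:pf}, so $v(t)$ converges. Passing to the limit in \eqref{eq:alg1} along $T_i$ gives $q_i=[q_i-\epsilon d(v_i)]_{\underline q_i}^{\bar q_i}$, which is the last claim.
\end{proof}

\section{A decentralized algorithm to reach a nearly optimal point}\label{sec:alg2}

An exactly optimal dispatch holds each active bus at an edge of the range, which is again regulation to a point. We replace each edge by a strip of width $2\gamma$.

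Algorithm 2 has a step $\delta>0$ and a parameter $\gamma\le M/3$. The target interval of bus $i$ is
\[
\begin{cases}
[1-M,\ 1-M+2\gamma]&\text{if }q_i>0,\\
[1-M,\ 1+M]&\text{if }q_i=0,\\
[1+M-2\gamma,\ 1+M]&\text{if }q_i<0.
\end{cases}
\]
The bus samples its voltage. It commands a step $+\delta$ if the sample is below the target, and $-\delta$ if it is above. A step that would violate a capacity limit is omitted.

The step takes effect an arbitrary finite time after the sample was taken, and other buses may act any finite number of times in between. The only timing rule is that a bus takes its next sample after its own previous step has taken effect. Let $\Omega_\delta$ be the set of $q$ within the capacity limits whose $\ell_\infty$ distance from $\Omega$ is at most $\delta$.

\begin{theorem}\label{thm:alg2}
Suppose that $\Lambda\le\bar\Lambda\le1/10$ on $\Omega_\delta$, and that $m:=\gamma-4\bar\Lambda^2-\delta\|X\|_\infty>0$. Then on the AC model, Algorithm 2 makes at most $\psi(0)/(m\delta)$ steps. At the final point $q$, each bus that samples infinitely often is in the range, or above it with $q_i<\underline q_i+\delta$, or below it with $q_i>\bar q_i-\delta$.

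If every bus samples infinitely often, then
\[
\|q\|_1\le\|q'\|_1\qquad\text{and}\qquad q^TXq\le q'^TXq'
\]
for every $q'$ with $\Lambda(q')\le\bar\Lambda$ and $\|v(q')-\mathbf 1\|_\infty\le M-3\gamma$.
\end{theorem}

\begin{proof}
List the samples and actuations in time order. Let $\tilde q$ be $q$ plus all steps that have been commanded but have not yet taken effect. Then $\tilde q$ changes only at samples, respects the limits, and satisfies $\|\tilde q-q\|_\infty\le\delta$. Define
\[
\Phi(\tilde q)=\psi(\tilde q)+(M-\gamma)\|\tilde q\|_1 .
\]
As long as $\Phi(\tilde q)\le\psi(0)$, we have $\tilde q\in\Omega$ and $q\in\Omega_\delta$. When bus $i$ samples, $\tilde q_i=q_i\in\delta\mathbb Z$, and so
\[
|u_i(\tilde q)-(v_i(q)-1)|\le4\bar\Lambda^2+\delta\sum_{j\ne i}X_{ij}.
\]
A command $+\delta$ changes $\Phi$ by $\delta\big(u_i(\tilde q)+\delta X_{ii}/2\pm(M-\gamma)\big)$, with the plus sign if $q_i\ge0$ and the minus sign otherwise. It is issued only if $v_i-1\pm(M-\gamma)<-\gamma$. Thus it lowers $\Phi$ by at least $m\delta$. The command $-\delta$ is symmetric. Since $\Phi\ge0$, the bound on the number of steps follows.

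At the final point, a bus that keeps sampling is on target or blocked by a limit. This gives the claim about the range. A step toward zero is never blocked. Hence, if all buses keep sampling, $q_i>0$ implies $v_i\le1-M+2\gamma$, and $q_i<0$ implies $v_i\ge1+M-2\gamma$. Both $e_i(q)$ and $e_i(q')$ lie in $[0,\gamma]$, and $X(q'-q)=v(q')-v(q)+e(q')-e(q)$. Therefore
\begin{equation}\label{eq:sign}
q_i\,\big(X(q'-q)\big)_i\ge0\qquad\text{for all }i .
\end{equation}
Summing over $i$ gives $q'^TXq'-q^TXq\ge2q^TX(q'-q)\ge0$.

For the total reactive power, define $\phi$ by $\phi_i=\operatorname{sign}q_i$ where $q_i\ne0$, and $(X^{-1}\phi)_i=0$ elsewhere. By \eqref{eq:lap}, at each bus with $q_i=0$ the value $\phi_i$ is a weighted mean of the neighboring values, with $\phi_0=0$. The maximum principle gives $\|\phi\|_\infty\le1$. Consequently $(X^{-1}\phi)_i\ge0$ where $q_i>0$, and $(X^{-1}\phi)_i\le0$ where $q_i<0$. By \eqref{eq:sign},
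\[
\|q'\|_1-\|q\|_1\ge\phi^T(q'-q)=(X^{-1}\phi)^TX(q'-q)\ge0 .\qedhere
\]
\end{proof}

The last argument also applies to the linearized model without limits. There the dual algorithm of \cite{QLD} converges to the feasible minimizer of $q^TXq$. By complementary slackness, that point satisfies \eqref{eq:sign} for every feasible $q'$. So it also minimizes $\|q\|_1$ exactly.

\section{Case study}\label{sec:case}

We return to the feeder of Section~\ref{sec:imp} and analyze Algorithm 1 on it, without delays or limits. On the linearized model, \cite[Theorem 3]{QLD} gives convergence to the range for every $M\ge0$, every $0<\epsilon<2/\sigma_{\max}(X)$ and every schedule with bounded gaps between the updates of each bus. The next result shows that the failure needs both the AC model and the asynchrony.

\begin{proposition}\label{prop:case}
On the AC model of this feeder, the following hold.
\begin{enumerate}
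\item[(i)] If $M=0$, $0<\epsilon\le1/\sigma_{\max}(X)$ and all buses update at every step, then $v(t)\to\mathbf 1$.
\item[(ii)] If $0\le M\le c\lambda^2$ and $0<\epsilon<2/\sigma_{\max}(X)$, then there is a schedule with bounded gaps under which $v_{a_0}(t)\le1-c\lambda$ infinitely often. The bound on the gaps depends on $\epsilon$ and $\lambda$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. Part (ii) also affects the dual algorithm of \cite{QLD}, even for a wide range. Take the range $[1,\bar v]$ with $\bar v\ge1+K\theta$, where $K$ is a large absolute constant. Add a reactive load $K\theta$ at every bus. Start the lower multipliers and the controlled injections at $K\theta$, and the upper multipliers at zero.

The net injections then follow \eqref{eq:alg1} with $M=0$, as long as they exceed $-K\theta$ and the voltages stay below $\bar v$. Both conditions hold along the run in (ii), where $f=O(1)$ at every step. So the undervoltage at $a_0$ recurs forever.

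\section{Conclusion}\label{sec:concl}

On lightly loaded radial AC feeders with $r/x\le2$ and unlimited reactive power, the narrowest range that local control can guarantee under every schedule has the order of the linearization error. Below that order, one feeder defeats all deterministic controllers. Above it, deadband integral control suffices. Hysteresis with one pending command adds tolerance of unbounded delays and nearly minimal total reactive power.

Several questions remain. The two constants in \eqref{eq:main} are far apart, and the lower bound does not show that the usual $5\%$ range is at risk. Our example uses unequal $r/x$ ratios, and the threshold may be smaller when the ratio is uniform. It is also open how narrow a range can be held when the schedule is random.

\appendix

\subsection{Proof of Lemma~\ref{lem:pf}}

The Cauchy--Schwarz inequality gives $|u_i|\le2\|\hat S\|_z$, and the same bound holds for differences. From \eqref{eq:E}, $\|\mathcal E\ell\|_\infty\le2[\ell]$. Also,
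\[
Z\sum_k|z_k|\Big|\sum_{j\succ k}z_j\ell_j\Big|^2\le[\ell]\sum_k|z_k|\sum_{j\succ k}|z_j||\ell_j|\le[\ell]^2 .
\]
Define $S$ and $v$ from $(q,\ell)$ by \eqref{eq:exact}, and put $G_k(q,\ell)=|S_k|^2/v_k$. Suppose that $\Lambda(q)\le\lambda\le1/10$, $\ell\ge0$ and $[\ell]\le2\lambda^2$. Then $\|S\|_z\le1.2\lambda$ and $v_k\ge0.76$, so $G\ge0$ and $[G]\le2\lambda^2$. For two such pairs,
\begin{align*}
[G-G']&\le\frac{2.4\lambda}{0.76}\|S-S'\|_z+\frac{1.44\lambda^2}{0.76^2}\|v-v'\|_\infty\\
&\le4\lambda\big(\|\hat S-\hat S'\|_z+[\ell-\ell']\big).
\end{align*}
So $G(q,\cdot)$ is a contraction. Taking $\lambda=1/10$ gives existence and uniqueness. Taking $\lambda=\Lambda(q)$ gives the bounds on $\ell$ and $e$. Applied to two fixed points, the last display gives the Lipschitz bound, because $4/(1-0.4)<7$.\hfill$\square$

\subsection{Proofs of Lemmas~\ref{lem:solo} and~\ref{lem:moves}}

\begin{proof}[Proof of Lemma~\ref{lem:solo}]
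Let the run change $q_i$ by $\theta\xi$. We have $\sum_{k\in\mathcal P_i}|z_k|\le\frac{\sqrt5}{2}X_{ii}$ and $Z\le3\le3X_{ii}$. So the final loading satisfies $\Lambda\le O(\theta)+2X_{ii}\theta|\xi|$. Since also $\Lambda\le1/10$, Lemma~\ref{lem:pf} gives $e_i\le0.4\Lambda$. The stopping condition then yields $X_{ii}\theta|\xi|\le O(\theta)+0.8X_{ii}\theta|\xi|$. Hence $\xi=O(1)$.
\end{proof}

We next expand the AC model to second order. Let $L_k=|\hat S_k|^2/\theta^2$. This equals $1+(f_k+r_k/x_k)^2$ on a main line, and $\alpha_k^2$ or $\beta_k^2$ on a chain line. Put $\Pi=\mathcal EL$.

Suppose that $f=O(1)$. Lemma~\ref{lem:pf} and \eqref{eq:exact} give $S_k=\hat S_k+O(\theta^2)$ and $v_k=1+O(\theta)$, so $\ell_k=\theta^2L_k+O(\theta^3)$. The row sums of $\mathcal E$ are $O(1)$. Hence
\begin{equation}\label{eq:w}
w=U-\theta\Pi+O(\theta^2),
\end{equation}
where $\Pi$ is $O(1)$ and is $O(1)$-Lipschitz in $f$ for the maximum norm. If $q$ changes by $\theta\xi$ between two such states, then
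\begin{equation}\label{eq:inc}
\text{$w$ changes by }X\xi+O(\theta\|\xi\|_1+\theta^2).
\end{equation}
The voltage equation in \eqref{eq:ac} also gives
\begin{equation}\label{eq:adj}
w_{a_k}-w_{a_{k-1}}=h(\alpha_k+O(\theta)),\qquad w_{b_k}-w_{b_{k-1}}=h(\beta_k+O(\theta)).
\end{equation}
Note that $\theta^2=O(\eta^2h)$, and that a solo run of bus $i$ ends with $w_i=O(\eta h)$.

\begin{lemma}\label{lem:settle}
Let $I$ consist of at most one bus of each chain, and possibly $g$. Suppose that $\|f\|_\infty\le10$, and let $\omega=\max_{i\in I}|w_i|$. There are $O(\log(1/\theta))$ solo runs of buses in $I$, at least one for each, after which $w_i=O(h)$ for all $i\in I$. After each of these runs, $f$ is within $O(\omega+h)$ of its starting value.
\end{lemma}

We call this operation \emph{settling} $I$.

\begin{proof}
Run the buses of $I$ cyclically. By Lemma~\ref{lem:solo} and \eqref{eq:inc}, a solo run of bus $i$ maps $w_I$ to
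\[
w_I-X_{Ii}\,w_i/X_{ii}+O(\theta\|w_I\|+h).
\]
The linear part is the orthogonal projection onto $\{w_i=0\}$ for the inner product given by $(X_{II})^{-1}$. The matrix $X_{II}$ is a principal submatrix of
\[
\begin{pmatrix}1+kh&1&1\\1&2&2\\1&2&3+lh\end{pmatrix},\qquad0\le kh,\,lh\le1 .
\]
These lie in a compact family of positive definite matrices. So the product of the projections over one round has norm bounded by an absolute constant less than $1$.

For small $\eta$, the error thus decays geometrically to $O(h)$ and is always $O(\omega+h)$. By \eqref{eq:inc}, the cumulative change of $q/\theta$, and hence of $f$, is $O(\omega+h)$. The coefficient of $\omega$ here depends only on the matrix family. So one absolute bound on $f$ holds inductively for all the runs, as the estimates require.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moves}]
Each operation begins by settling $\{a_0,g,b_0\}$. This leaves $\alpha$ and $\beta$ unchanged and makes $f_1,f_2,f_3=O(\theta)$. Define
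\[
F_A=f_1-f_2,\qquad F_g=f_2-f_3,\qquad F_B=f_3 .
\]
Up to additive constants, these are the total injections on chain $A$, at $g$ and on chain $B$, divided by $\theta$.

\emph{Passes.} An \emph{outward pass} of chain $A$ with partner $j$ settles $\{a_k,j\}$ for $k=0,1,\dots,N$ in turn. An \emph{inward pass} does so for $k=N,\dots,0$. The state just after settling $\{a_k,j\}$ is called \emph{stop $k$}. Passes of chain $B$ are defined likewise. The pump and the transfer each consist of four passes:
\[
\begin{array}{l|llll}
\text{pump}&A\text{ out}&B\text{ out}&A\text{ in}&B\text{ in}\\
\text{partner}&g&g&g&g\\ \hline
\text{transfer}&B\text{ out}&A\text{ out}&B\text{ in}&A\text{ in}\\
\text{partner}&a_0&b_N&a_N&b_0
\end{array}
\]
In both operations, for $k\ge1$, the buses $a_k,\dots,a_N$ move only between outward stop $k-1$ and inward stop $k$. The buses $a_0,\dots,a_{k-1}$ do not move in that period. Therefore
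\begin{equation}\label{eq:frozen}
\begin{gathered}
\text{$\alpha_k$ changes only during this period, and}\\
\text{$\alpha_j-F_A$ is constant during it for every $j\le k$.}
\end{gathered}
\end{equation}
The same holds for chain $B$.

\emph{Bounds at the stops.} We claim that at every stop, $f_1,f_2,f_3=O(\eta)$, and $\alpha,\beta$ are within $O(\eta)$ of their starting values. Suppose that this holds so far, so that $\|f\|_\infty\le10$. By Lemma~\ref{lem:settle}, the next stop has $f=O(1)$, so all $A_k$ and $B_k$ are $O(\eta)$. Now use \eqref{eq:U} at the two settled buses.
\begin{itemize}
\item In a pump pass of $A$, $f_1=O(\eta)$, $f_1+f_2=O(\theta)$, and $F_B$ is constant.
\item In a pump pass of $B$, $f_3=O(\eta)$, $f_1+f_2=O(\theta)$, and $F_A$ is constant.
\item In the transfer, $f_1=O(\eta)$, $f_1+f_2+f_3=O(\eta)$, and $F_g=O(\theta)$ is constant.
\end{itemize}
There are only four passes, so $f_1,f_2,f_3=O(\eta)$ with an absolute constant. By \eqref{eq:frozen}, the change of $\alpha_k$ so far is zero or a difference of two values of $F_A$ at stops. Hence it is $O(\eta)$, and likewise for $\beta_k$. This proves the claim.

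\emph{Net changes.} For a given chain, let $D_ky$ be the value of a quantity $y$ at inward stop $k$ minus its value at outward stop $k$. At outward stop $k-1$, the errors $w$ at the next bus and at the partner are $O(h)$, by \eqref{eq:adj}. So by Lemma~\ref{lem:settle}, $f$ changes by $O(h)$ between outward stops $k-1$ and $k$. With \eqref{eq:frozen}, the net changes over the whole operation are
\begin{equation}\label{eq:net}
\Delta\alpha_k=D_kF_A+O(h),\qquad\Delta\beta_k=D_kF_B+O(h).
\end{equation}
Statement \eqref{eq:frozen} also gives $D_kA_k=kh\,D_kF_A$ and $D_kB_k=kh\,D_kF_B$.

\emph{(i) Pump.} By \eqref{eq:U}, $2U_{a_k}-U_g=F_A+2A_k$ and $U_{b_k}-U_g=F_B+B_k$. The settled buses have $w=O(h)$, so \eqref{eq:w} gives
\begin{align}
(1+2kh)\,D_kF_A&=\theta\,D_k(2\Pi_{a_k}-\Pi_g)+O(h),\label{eq:pA}\\
(1+kh)\,D_kF_B&=\theta\,D_k(\Pi_{b_k}-\Pi_g)+O(h).\label{eq:pB}
\end{align}
Since $\Pi=O(1)$, all of $D_kF_A$, $D_kF_B$, $\Delta\alpha_k$ and $\Delta\beta_k$ are $O(\theta)$. We use this to evaluate the right sides.

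Consider the two stops $k$ of chain $B$. We have $D_k\beta_j=D_kF_B$ for $j\le k$, and $D_k\beta_j=\Delta\beta_j$ for $j>k$. So $f_3$ and $\beta$ differ by $O(\theta)$ between these stops. By \eqref{eq:E}, $\Pi_{b_k}-\Pi_g$ depends only on $f_3$ and $\beta$. Now \eqref{eq:pB} and \eqref{eq:net} give
\[
\Delta\beta_k=O(\theta^2+h)=O(\eta^2\theta).
\]

Consider the two stops $k$ of chain $A$. In the same way, $F_A$ and $\alpha$ differ by $O(\theta)$. So do $f_1$ and $f_2$, because $f_1+f_2=O(\theta)$ at both stops. It remains to account for line $3$ and the lines of chain $B$. For such a line $j$, by \eqref{eq:E}, the coefficient of $L_j$ in $2\Pi_{a_k}-\Pi_g$ is
\[
2(r_1-r_2)r_j+2(x_1-x_2)x_j=-r_j .
\]
Thus $D_k(2\Pi_{a_k}-\Pi_g)=-D_kH+O(\theta)$, where
\[
H=\tfrac12\big(1+(1+f_3)^2\big)+\tfrac h2\sum_j\beta_j^2
\]
is the normalized active loss below $g$, to leading order.

During the outward pass of $A$, $f_3=O(\theta)$. During the inward pass, $f_3$ and $\beta$ keep their values from outward stop $N$ of chain $B$, so
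\[
f_3=-B_N+O(\theta)=-\eta\bar\beta+O(\eta^2).
\]
The last term of $H$ differs by $O(\eta^2)$ between the passes, since $Nh=\eta$ and each $\beta_j$ moves by $O(\eta)$. Therefore $D_kH=-\eta\bar\beta+O(\eta^2)$. With \eqref{eq:pA} and \eqref{eq:net},
\[
\Delta\alpha_k=\eta\theta\bar\beta+O(\eta^2\theta).
\]
Every bus takes part in the pump. At outward stop $N$ of chain $A$, we have $w_{a_0}=-A_N+O(\theta)=-\eta\bar\alpha+O(\eta^2)$.

\emph{(ii) Transfer.} At a stop where $\{a_k,b_l\}$ is settled, $U_{a_k}$, $U_{b_l}$ and $F_g$ are $O(\theta)$. Solving \eqref{eq:U} gives
\[
F_A=-\tfrac32A_k+\tfrac12B_l+O(\theta),\qquad F_B=\tfrac12A_k-\tfrac12B_l+O(\theta).
\]
For fixed indices, $A_k$ and $B_l$ vary by $O(\eta^2)$ among the stops. Chain $A$ goes out with $l=N$ and comes in with $l=0$, so $D_kF_A=-\eta\bar\beta/2+O(\eta^2)$. Chain $B$ goes out with $k=0$ and comes in with $k=N$, so $D_lF_B=\eta\bar\alpha/2+O(\eta^2)$. Now apply \eqref{eq:net}.

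\emph{(iii) Trim.} For $k=N,\dots,1$ in turn, repeat a solo run of $a_{k-1}$ followed by a solo run of $a_k$, until $\alpha_k\le1$.

After each run $f_1=O(\eta)$, while $f_2$ and $f_3$ are unchanged. So $F_A=O(\eta)$. Before the turn of index $k$, only buses $a_j$ with $j\ge k$ have moved. Thus $\alpha_k$ has changed by the same amount as $F_A$, and it still lies in $(1,2+O(\eta)]$.

During that turn, a run of $a_{k-1}$ leaves $\alpha_k$ unchanged. By \eqref{eq:adj}, it ends with $w_{a_k}=h(\alpha_k+O(\eta))$. By \eqref{eq:inc}, the next run of $a_k$ lowers $\alpha_k$ by $h(\alpha_k+O(\eta))/X_{a_ka_k}$, which lies in $[h/4,3h]$. After $O(1/h)$ repetitions we have $\alpha_k\in[1-3h,1]$, and later turns do not change it. These estimates keep $\|f\|_\infty\le10$ after every run.

Then settle $\{a_0,g,b_0\}$ again and treat chain $B$ in the same way. Here $F_A$ and $F_g$ stay $O(\theta)$, and $f_1+f_2+f_3=O(\eta)$ after each run, so $F_B=O(\eta)$. Since $X_{b_kb_k}=3+O(\eta)$, each decrement again lies in $[h/4,3h]$.
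\end{proof}

\subsection{Proof of Proposition~\ref{prop:case}}

(i) From \eqref{eq:E}, for every real vector $\ell$,
\begin{equation}\label{eq:de}
|(\mathcal E\ell)_k-(\mathcal E\ell)_{k^-}|\le2|z_k|[\ell]/Z .
\end{equation}
The equation $v=\mathbf 1$ says that $f_k=(e_k-e_{k^-})/(2x_k\theta)$ on every line. On the cube $\|f\|_\infty\le1$, the right side is continuous and $O(\theta)$. Brouwer's theorem gives a solution $q^*$ with $f=O(\theta)$. Its entries are $O(\theta)$ at $a_0,g,b_0$ and $O(\theta^2)$ elsewhere, so $\|q^*\|=O(\theta)$.

The ball $\|q-q^*\|\le\|q^*\|$ contains $0$, and on it $\Lambda=O(\theta\sqrt n)=O(\eta)$. For $q$ in this ball, put $y=q-q^*$ and $\zeta=e(q)-e(q^*)$, so that $v(q)-\mathbf 1=Xy-\zeta$. By \eqref{eq:lap}, \eqref{eq:de} and Lemma~\ref{lem:pf},
\[
\zeta^TX^{-1}\zeta=O\big([\ell(q)-\ell(q^*)]^2\big)=O(\eta^2)\,y^TXy .
\]
Therefore
\begin{align*}
\|y-\epsilon(Xy-\zeta)\|^2&\le\|y\|^2-\epsilon\big(2-\epsilon\sigma_{\max}(X)-O(\eta)\big)\,y^TXy\\
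&\le\|y\|^2-\tfrac\epsilon2\,y^TXy .
\end{align*}
The iterates stay in the ball and converge to $q^*$.

(ii) All entries of $X$ are at least $1$, so $\sigma_{\max}(X)\ge n$ and $\epsilon\le1/4$. Put $\mu=\eta^3\theta$. Then $M/\theta\le\mu/2$ and $\theta^2\le\eta\mu$.

Consider a solo run of bus $i$ that starts with $f=O(1)$ and has not ended after its first update. Say $w_i>\mu$, the other case being symmetric. While $w_i>\mu$, each update lowers $q_i/\theta$ by an amount in $[\epsilon\mu/2,\epsilon w_i]$. Since $X_{ii}\le3+\eta$, \eqref{eq:inc} shows that the new value of $w_i$ is at least $-O(\theta^2)\ge-\mu$. So $w_i$ cannot jump across $[-\mu,\mu]$.

Applying \eqref{eq:inc} to the cumulative change of $q_i/\theta$ shows that this change stays $O(1)$. Hence $f=O(1)$ at every step, and the run ends within $O(1/(\epsilon\mu))$ steps. So the schedule in the proof of Theorem~\ref{thm:imp} falls under case (a), with the undervoltage at $a_0$. Each of its cycles has bounded length and updates every bus, so the gaps are bounded.\hfill$\square$

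\end{document}
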